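# Worst-Case Privacy of Projected Noisy Iterations via Canonical Noise and Sequential Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact worst-case $f$-differential privacy guarantee of the last iterate of a projected noisy iteration, under a condition that we call front-loading. The inputs are the Lipschitz constants and sensitivities of the (possibly time-varying) updates, the diameter of the domain, and an infinitely divisible privacy guarantee for each noise. The worst case over all dimensions, norms, updates and noises is given by clipped linear recursions on an interval, driven by log-concave *canonical noise distributions*. For $n$ steps, the optimal guarantee is a supremum over $n$ real offsets. Front-loading holds for every such noise if the sensitive record is used once. It also holds for Gaussian noise if the record is used at every step, with nonexpansive updates and constant sensitivity and variance. We thus obtain the exact worst-case privacy profile of full-batch projected noisy gradient descent, for smooth convex or strongly convex losses that may change between steps. In the convex case, the worst-case total variation distance equals that of Wald's truncated sequential probability ratio test, and it is attained by linear losses that do not change between steps.

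## 1. Introduction

Many algorithms that satisfy differential privacy (DP; Dwork et al., 2006) add noise repeatedly and publish only their final state. Noisy gradient descent is the main example. Hiding the intermediate states can make such an algorithm far more private than composition suggests. The gain is hard to compute, because nonlinear updates and projections leave the output without a usable density.

For a single addition of noise, the $f$-DP framework of Dong et al. (2022) has a distinguished extremal object, the canonical noise distribution (CND) of Awan and Vadhan (2023). Awan and Ramasethu (2023) proved that a log-concave CND is stochastically smaller than every other real-valued noise that hides each shift equally well. They left open the role of such noises inside larger mechanisms, naming stochastic gradient descent as an example.

We show that log-concave CNDs remain extremal under iteration, in a precise sense. Among all iterations whose noises meet given guarantees, the least private ones are one-dimensional and use canonical noise, provided that the privacy loss is front-loaded. To our knowledge, the resulting exact analysis on bounded domains is new even for Gaussian noise.

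**Our Contributions:** We first prove a comparison inequality for one noisy step (Theorem 4). It replaces a noise vector in any normed space $\mathbb R^d$ by a scalar CND, and its conclusion has the same form as its hypothesis, so it can be iterated.

Our main result (Theorem 8) identifies the optimal $f$-DP guarantee of a projected noisy iteration with front-loaded parameters. It is non-asymptotic and loses no constants. We also show that front-loading cannot be dropped.

For full-batch projected gradient descent with Gaussian noise, we obtain the exact worst-case value of $\delta$ at every $\epsilon$, over smooth convex or strongly convex losses that may vary with the step (Corollary 10). For convex losses and $\epsilon=0$ we evaluate it explicitly and show that fixed losses attain it (Theorem 11). For a record that is used once, we give explicit optimal bounds for every infinitely divisible noise guarantee (Theorem 13).

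**Related Work:** Feldman et al. (2018) introduced privacy amplification by iteration. Their method divides the distance between two runs among the remaining noises and then applies composition. Balle et al. (2019) recast it in terms of couplings. Asoodeh et al. (2020) instead used a bounded domain to obtain contraction coefficients. For records that are used repeatedly, Chourasia et al. (2021) proved that the privacy loss stays bounded under strong convexity, and Altschuler and Talwar (2022) proved this for convex losses on a bounded domain.

The closest work is Bok et al. (2024), who developed these arguments in $f$-DP. Their full-batch guarantee is exact for unconstrained strongly convex losses, and we recover that formula. For convex losses on a bounded domain, they describe their guarantee as tight up to a constant factor. Steinke et al. (2024) proposed linear losses as a heuristic for the last iterate of subsampled training. Theorem 8 gives a different setting in which linear updates are provably the worst case.

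Several ideas in our proofs come from elsewhere. Lemma 2 is a quantile form of the shift splitting of Feldman et al. (2018). Writing a function as a one-dimensional model composed with a Lipschitz map is familiar from gradient comparison on manifolds (Kröger, 1992) and from Gaussian isoperimetry (Bakry and Ledoux, 1996). The coupling in Theorem 4 is a weighted version of the monotonicity theorem of Efron (1965). Lemma 9 is the classical duality between reflected and absorbed walks (Siegmund, 1976).

**Organization:** Section 2 fixes notation. Section 3 gives the one-step comparison. Section 4 defines canonical iterations and states the main theorem. Section 5 treats gradient descent and records that are used once, and Section 6 discusses what remains open. Complete proofs are in Appendix A.

## 2. Differential Privacy Background

We orient tradeoff functions as Awan and Ramasethu (2023) do:
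$$T(P,P')(\alpha)=\inf\{\mathbb E_{P'}\chi : \mathbb E_P\chi\ge\alpha,\ 0\le\chi\le1\}.$$
Every tradeoff function is convex, continuous and non-decreasing on $[0,1]$. A mechanism satisfies $f$-DP if $T(P,P')\ge f$ whenever $P,P'$ are its output laws on adjacent databases (Dong et al., 2022). For a tradeoff function $f$,
$$T(P,P')\ge f\quad\Longleftrightarrow\quad P'(E)\ge f(P(E))\text{ for all events }E.\tag{1}$$
For the reverse implication, write $\chi=\int_0^1 1\{\chi>u\}\,du$ and apply Jensen's inequality.

**Privacy Profiles:** The profile of a pair is $\delta_{P,P'}(\epsilon)=\sup_E\{P(E)-e^\epsilon P'(E)\}$ for $\epsilon\ge0$. A mechanism is $(\epsilon,\delta)$-DP when this is at most $\delta$ for all adjacent databases. The value at $\epsilon=0$ is the total variation distance.

**Log-Concave CNDs:** Let $Y$ have an even log-concave density $p$ and cdf $F$. We write $F^{-1}:[0,1]\to[-\infty,\infty]$ for the quantile function, taking $F^{-1}(0)$ and $F^{-1}(1)$ to be the endpoints of the support. For $t\geq 0$,
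$$T(Y,Y+t)(\alpha)=F(F^{-1}(\alpha)-t).\tag{2}$$
These are exactly the infinitely divisible families of symmetric tradeoff functions, and $Y$ is the *log-concave CND* of its family (Awan and Dong, 2022, Theorem 3.3).

**Definition 1.** Fix a norm on $\mathbb R^d$. A random vector $N$ is *$Y$-private* if $T(N,N+v)\ge T(Y,Y+\|v\|)$ for all $v\in\mathbb R^d$.

For $d=1$, this is the class in which Awan and Ramasethu (2023) show $Y$ to be stochastically smallest. The vector $\mathcal N(0,\sigma^2I)$ is $\mathcal N(0,\sigma^2)$-private for the Euclidean norm. A vector of independent copies of $Y$ is $Y$-private for the $\ell_1$ norm (Awan and Dong, 2022, Theorem 4.3). In general, $N$ need not be symmetric or log-concave.

**Notation:** We write $\mathrm{clip}_I$ for the nearest-point map onto a closed interval $I$. A function on $\mathbb R$ has *slopes in* $[a,b]$ if all of its difference quotients lie in $[a,b]$. Bounded monotone functions are extended to $\pm\infty$ by their limits.

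## 3. A General Comparison Inequality

A shift can be hidden by the noise, or it can be passed through a Lipschitz map and dealt with later. The following lemma records every way of dividing it between the two.

**Lemma 2.** Let $N$ be $Y$-private, and let $\|z-z'\|\le s$.

1. For every Borel set $A$, $\;F^{-1}(P(z'+N\in A))\ge F^{-1}(P(z+N\in A))-s$.
2. Let $\theta:\mathbb R^d\to\mathbb R$ be 1-Lipschitz, and put $q_z(x)=F^{-1}(P(\theta(z+N)>x))$. Then
$$q_{z'}(x-a)\ge q_z(x)-(s-a)\qquad\text{for all }x\in\mathbb R,\ a\in[0,s].$$

We will track the probabilities that two runs end in a given event, as functions of the current state. They will be compared with functions of one real variable of the following kind.

**Definition 3.** Let $\kappa\in[0,\infty)$. A pair $(H^+,H^-)$ of bounded, non-decreasing, absolutely continuous functions on $\mathbb R$ is *$\kappa$-regular* if their derivatives have versions $w$ and $e^gw$ respectively, where $w$ is log-concave (possibly zero) and $g:\mathbb R\to\mathbb R$ has slopes in $[0,\kappa]$.

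Composing both functions with $\mathrm{clip}_I$ multiplies $w$ by $1_I$, which preserves regularity. This is how the diameter of the domain will enter.

**Theorem 4 (One-Step Comparison).** Let $N$ be $Y$-private and let $s\ge0$. Suppose that $p(y-s)=e^{\ell(y)}p(y)$ for all $y$, where $\ell:\mathbb R\to\mathbb R$ has slopes in $[\underline\kappa,\overline\kappa]\subset[0,\infty)$. Let $(H^+,H^-)$ be $\underline\kappa$-regular, and set
$$h^+(t)=\mathbb EH^+(t+Y),\qquad h^-(t)=\mathbb EH^-(t-s+Y).$$
Then $(h^+,h^-)$ is $\overline\kappa$-regular. Moreover, for every 1-Lipschitz $\theta:\mathbb R^d\to\mathbb R$ there is a function $\varphi:\mathbb R^d\to[-\infty,\infty]$ such that

1. $\mathbb EH^+(\theta(z+N))=h^+(\varphi(z))$ for all $z$,
2. $\varphi(z')\ge\varphi(z)-\|z-z'\|$ for all $z,z'$,
3. $\mathbb EH^-(\theta(z'+N))\ge h^-(\varphi(z))$ whenever $\|z-z'\|\le s$.

*Proof Sketch.* Property 1 defines $\varphi$. Up to a constant, its left side is the mass of the planar set $\{y<q_z(x)\}$ under the density $w(x)p(y)$. The expectation in property 3 is a similar mass under $e^{g(x)}w(x)p(y)$. We couple the first density on the line $x+y=t$ with the second on the line $x+y=t-s$, so that neither coordinate increases. Lemma 2 allows each point to divide the shift in its own way, so the coupling carries the first set into the second. This leaves a testing problem in the variable $t$, where half-lines are optimal. The same argument with $g=0$ gives property 2. ∎

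## 4. Canonical Noisy Iterations

Fix a number of steps $n$ and an initial distance $r\ge0$. For $k=1,\dots,n$, fix a Lipschitz constant $c_k>0$, a sensitivity $s_k\ge0$, a diameter $D_k\in(0,\infty]$, and a log-concave CND $Y_k$ with density $p_k$ and cdf $F_k$. The $Y_k$ are independent. We call these the *parameters*.

### 4.1 Admissible and Canonical Iterations

**Definition 5.** An *admissible pair* consists of two iterations
$$X_k=\Pi_k\big(\psi_k(X_{k-1})+N_k\big),\qquad X_k'=\Pi_k\big(\psi_k'(X'_{k-1})+N_k\big)$$
in some normed space $\mathbb R^d$, with the following properties.

1. The starting points $X_0=x_0$ and $X_0'=x_0'$ satisfy $\|x_0-x_0'\|\le r$. We set $C_0=\{x_0,x_0'\}$.
2. $\Pi_k:\mathbb R^d\to C_k$ is 1-Lipschitz, where $C_k\subset\mathbb R^d$ has diameter at most $D_k$.
3. $\psi_k,\psi_k':C_{k-1}\to\mathbb R^d$ are $c_k$-Lipschitz, and $\|\psi_k(x)-\psi_k'(x)\|\le s_k$ for all $x\in C_{k-1}$.
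4. The $N_k$ are independent, and $N_k$ is $Y_k$-private.

The two runs represent adjacent databases. Exchanging them preserves admissibility, so a bound for all admissible pairs is a privacy guarantee in both directions.

**Definition 6 (Canonical Iteration).** For offsets $b\in\mathbb R^n$, let $W_0^\pm=\pm r/2$ and
$$W_k^\pm=\mathrm{clip}_{[-D_k/2,\,D_k/2]}\big(c_kW^\pm_{k-1}+b_k\pm s_k/2+Y_k\big).$$
Write $\alpha(b)=P(W_n^+>0)$ and $\beta(b)=P(W_n^->0)$, and set
$$\delta^*(\epsilon)=\sup_{b\in\mathbb R^n}\{\alpha(b)-e^\epsilon\beta(b)\}.$$

Each canonical pair $(W^+,W^-)$ is admissible. Our hypothesis for it to be extremal is that, after accounting for contraction, the privacy loss function of each step is at least as steep as that of the next.

**Definition 7.** The parameters are *front-loaded* if $p_k(y-s_k)=e^{\ell_k(y)}p_k(y)$ for all $k$ and $y$, where $\ell_k:\mathbb R\to\mathbb R$ has slopes in $[\underline\kappa_k,\overline\kappa_k]\subset[0,\infty)$ and
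$$\underline\kappa_k\ge c_{k+1}\overline\kappa_{k+1}\qquad(1\le k<n).$$

No condition is placed on $r$ or on the diameters.

**Example 1.** The following parameters are front-loaded.

- *One use of the record.* All $s_k=0$, while the $Y_k$ and $c_k$ are arbitrary. Here $\ell_k=0$.
- *Gaussian noise.* $Y_k\sim\mathcal N(0,\sigma_k^2)$ with $s_k/\sigma_k^2\ge c_{k+1}s_{k+1}/\sigma_{k+1}^2$, since $\ell_k$ is affine with slope $s_k/\sigma_k^2$. This includes constant $s$ and $\sigma$ with all $c_k\le1$.
- *Other smooth noise.* $p_k=e^{-V}$ with $0<v_1\le V''\le v_2$, constant $s$, and all $c_k\le v_1/v_2$.

### 4.2 Extremality of Canonical Iterations

**Theorem 8 (Exact Worst Case).** Suppose that the parameters are front-loaded. For every admissible pair, Borel set $E$ and $\zeta>0$, there is $b\in\mathbb R^n$ with
$$P(X_n\in E)\le\alpha(b)+\zeta,\qquad P(X_n'\in E)\ge\beta(b)-\zeta.\tag{3}$$
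Consequently:

- A tradeoff function $f$ satisfies $T(X_n,X_n')\ge f$ for all admissible pairs if and only if $\beta(b)\ge f(\alpha(b))$ for all $b$.
- For every $\epsilon\ge0$, the supremum of $\delta_{X_n,X_n'}(\epsilon)$ over all admissible pairs equals $\delta^*(\epsilon)$.

*Proof Sketch.* After rescaling, all $c_k=1$. We work backwards from $E$. At each time, the conditional probabilities of $E$ in the two runs are controlled by a regular pair, evaluated at one 1-Lipschitz function of the state. On a domain of diameter $D_k$, that function takes values in an interval of length $D_k$, so we may clip it to that interval at no cost. Theorem 4 then moves back one more step. The positions of the intervals determine $b$. ∎

**Example 2 (Front-Loading Cannot Be Dropped).** Take $n=2$, $r=0$, $c_k=1$ and $D_k=\infty$.

With $\mathcal N(0,\sigma^2)$ noise, $s_1=0$ and $s_2=s>0$, the canonical outputs are Gaussians of variance $2\sigma^2$ at distance $s$. Constant maps $\psi_2,\psi_2'$ give variance $\sigma^2$ at the same distance, which is less private.

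With $U(-1/2,1/2)$ noise and $s_1=s_2=s\in(0,1/2)$, the canonical profile tends to $2s^2$ as $\epsilon\to\infty$. Constant maps give the larger value $s$ at every $\epsilon$.

### 4.3 A Sequential Testing Interpretation

The event $\{W_n^\pm>0\}$ can be decided by reading the increments in reverse order.

**Lemma 9.** Let $c_k=1$ and $D_k=D$. Put $R_j^\pm=\sum_{k=n-j+1}^n(b_k\pm s_k/2+Y_k)$. Let $\tau^\pm$ be the first $j\in\{1,\dots,n-1\}$ with $R_j^\pm\notin(-D/2,D/2]$, and let $\tau^\pm=n$ if there is none. Then
$$\{W_n^\pm>0\}=\{\tau^\pm<n,\ R^\pm_{\tau^\pm}>0\}\cup\{\tau^\pm=n,\ R_n^\pm\pm r/2>0\}.$$

When $r=0$, this is a sequential test for the drift of a random walk. The test continues while the walk stays in a prescribed moving window of length $D$, and it decides according to the side of exit. By Theorem 8, under front-loading, the best attacks on admissible pairs are exactly as strong as these tests.

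## 5. Privacy of Noisy Optimization

### 5.1 Projected Noisy Gradient Descent

Let $C\subset\mathbb R^d$ be closed and convex, with Euclidean diameter at most $D\in(0,\infty]$ and Euclidean projection $\Pi_C$. From a fixed starting point, run
$$X_k=\Pi_C\big(X_{k-1}-\eta\nabla L_k(X_{k-1})+N_k\big),\qquad N_k\overset{\text{iid}}\sim\mathcal N(0,\sigma^2I).\tag{4}$$
An adjacent database replaces $L_k$ by $L_k'$.

**Corollary 10.** Let $0\le\lambda<\Lambda$ and $0<\eta\le2/(\lambda+\Lambda)$. Consider all instances of (4) in which the $L_k,L_k'$ are $\lambda$-strongly convex and $\Lambda$-smooth on $\mathbb R^d$, with $\eta\|\nabla L_k-\nabla L_k'\|_2\le s$. The smallest $\delta$ for which $X_n$ is $(\epsilon,\delta)$-DP in all these instances is $\delta^*(\epsilon)$, computed with
$$r=0,\qquad c_k=c:=1-\eta\lambda,\qquad s_k=s,\qquad D_k=D,\qquad Y_k\sim\mathcal N(0,\sigma^2).$$

When $D=\infty$, the canonical outputs are Gaussian. The corollary then gives $\mu$-Gaussian DP ($\mu$-GDP) with
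$$\mu=\frac s\sigma\cdot\frac{\sum_{j=0}^{n-1}c^j}{\big(\sum_{j=0}^{n-1}c^{2j}\big)^{1/2}},$$
which for $c<1$ is the formula of Bok et al. (2024).

For convex losses and any diameter, we can carry out the optimization over $b$ at $\epsilon=0$.

**Theorem 11 (Exact Total Variation).** In Corollary 10, let $\lambda=0$ and $s>0$. Let $Z_j$ be a random walk started at zero with $\mathcal N(s/2,\sigma^2)$ increments, and let $\tau=\min\{n,\inf\{j:|Z_j|>D/2\}\}$. Then
$$\delta^*(0)=\mathbb E\tanh\left(\frac{s|Z_\tau|}{2\sigma^2}\right).$$
This value is attained on $C=[-D/2,D/2]$, starting from zero, by the fixed losses $L(x)=-sx/(2\eta)$ and $L'(x)=sx/(2\eta)$.

*Proof Sketch.* By Lemma 9, $\alpha(b)-\beta(b)$ is at most the total variation distance between two stopped walks. We write this distance as a sum of one-step gains. Each gain is an even function of the current position that decreases away from zero, so centering the windows increases every term. ∎

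The extremal test is the sequential probability ratio test of Wald (1945), with log-likelihood thresholds $\pm sD/(2\sigma^2)$, truncated at time $n$.

**Example 3 (Small Steps).** Fix $D<\infty$ and $\kappa=s/\sigma^2$. Let $n\to\infty$ and then $\sigma\to0$. Each block of $\lceil D^2/\sigma^2\rceil$ steps forces an exit with probability at least $\Phi(-1)$, so $\mathbb E\tau=O(\sigma^{-2})$. An overshoot larger than a fixed $a>0$ therefore has probability at most $\mathbb E\tau\cdot P(|Z_1|>a)\to0$. Hence
$$\delta^*(0)\to\tanh(\kappa D/4).$$

In our notation, the guarantee of Bok et al. (2024) is $\mu$-GDP with $\mu^2=(3sD+s^2\lceil D/s\rceil)/\sigma^2\to4\kappa D$. In the limit it bounds the total variation by $2\Phi(\sqrt{\kappa D})-1$. At $\kappa D=1/4$, that bound is about $0.383$, while the true worst case is about $0.062$. The ratio is unbounded as $\kappa D\to0$.

For $\epsilon>0$, the sequential form gives an upper bound that involves no optimization.

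**Proposition 12.** In the setting of Theorem 11 with $D<\infty$, let $\delta_j$ be the privacy profile of $(s\sqrt j/\sigma)$-GDP. Put $\pi_0=1$ and $\pi_j=P(\max_{i\le j}|Z_i-\tfrac ijZ_j|\le D/2)$. Then
$$\delta^*(\epsilon)\le\sum_{j=0}^{n-1}\pi_j\,\big(\delta_{j+1}(\epsilon)-\delta_j(\epsilon)\big).$$
Moreover, $\pi_j\le2^{1-\lfloor j/J\rfloor}$, where $J=\lceil2D^2/\sigma^2\rceil$.

Replacing every $\pi_j$ by 1 gives the composition bound.

### 5.2 Records That Are Used Once

In one-pass optimization, the differing record affects a single update. Condition on the state before that update, and count steps from the noise that follows it. The two runs then start at distance at most $r$, the sensitivity of that update, and all later sensitivities are zero. Theorem 8 therefore applies to every choice of log-concave CNDs.

**Theorem 13.** Let $s_k=0$, $c_k=1$ and $D_k=D$, with arbitrary log-concave CNDs $Y_k$. Put $S_j=Y_n+\dots+Y_{n-j+1}$. Every admissible pair satisfies

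1. $\mathrm{TV}(X_n,X_n')\le P\big(|S_j|\le D/2\text{ for all }j<n,\ |S_n|\le r/2\big)$,
2. $T(X_n,X_n')\ge T(S_n,S_n+r)$.

The first bound is attained for every $D$, and the second is attained when $D=\infty$.

For $n=1$, part 1 reads $\mathrm{TV}\le P(|Y_1|\le r/2)$. This is the estimate that Awan and Ramasethu (2023) combine with their anti-concentration lemma to prove stochastic dominance. For Gaussian noise, bounds like part 1 can also be approached by reflection couplings (Eberle and Majka, 2019). Theorem 13 needs neither a Euclidean norm nor any symmetry of the $N_k$.

**Example 4 (Bounded Noise).** Let $N_k$ be uniform on $[-1/2,1/2]^d$, and let the updates be nonexpansive in $\ell_1$. Fixing a division $r=\sum a_k$ with $a_k\in[0,1]$ and applying composition gives the total variation bound $1-\prod(1-a_k)$. This is at least $1-e^{-r}$ for every $n$. Theorem 13 with $D=\infty$ gives the exact worst case $P(|S_n|\le r/2)\sim r\sqrt{6/(\pi n)}$.

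## 6. Discussion

Analyses of amplification by iteration typically use four facts about an algorithm: its Lipschitz constants, its sensitivities, the diameter of its domain, and how well its noise hides a shift. For front-loaded parameters, Theorem 8 gives the strongest privacy guarantee that follows from these facts. The extremal noise is the log-concave CND, and the extremal attack is a sequential test on a random walk.

**Limitations and Future Work:** The worst case in Corollary 10 ranges over losses that may change between steps. The guarantee is valid for a fixed loss. On a bounded domain, however, we have shown it to be tight for fixed losses only in the convex case at $\epsilon=0$.

In general, $\delta^*(\epsilon)$ is a supremum over $n$ offsets. We have evaluated it in the cases listed in Section 5, and we do not give an efficient algorithm for the others.

Cyclic batches over several epochs are not front-loaded, and our model does not capture amplification by random subsampling. Example 2 shows that an exact theory for general schedules needs a larger family of extremal iterations.

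## Appendix A. Proofs and Technical Details

We use two classical results.

- The convolution of two integrable log-concave functions is log-concave (Prékopa, 1973).
- If $V$ has an even log-concave density on $\mathbb R^j$ and $K$ is a symmetric convex set, then $P(V\in K+x)\le P(V\in K)$ for all $x$ (Anderson, 1955).

**Proof of Lemma 2.** Put $u=F^{-1}(P(z+N\in A))$. By (1), (2) and translation invariance, $P(z'+N\in A)\ge F(u-s)$. Since $F^{-1}(F(x))\ge x$ for all $x\le F^{-1}(1)$, part 1 follows.

For part 2, choose $z''$ on the segment from $z$ to $z'$ with $\|z-z''\|\le s-a$ and $\|z''-z'\|\le a$. The Lipschitz property gives $P(\theta(z'+N)>x-a)\ge P(\theta(z''+N)>x)$. Now apply part 1 to $z$, $z''$ and $A=\{\theta>x\}$. ∎

For non-negative functions on $\mathbb R$, write $u\preceq v$ if $u(x')v(x)\le u(x)v(x')$ whenever $x<x'$. This is the likelihood ratio order, and it has the following standard properties.

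- **(L1)** We have $u\preceq u$. The relation $u\preceq v$ is preserved if both sides are multiplied by the same non-negative function, if $v$ is multiplied by a positive non-decreasing function, or if $u$ is multiplied by a positive non-increasing function.
- **(L2)** If $u$ is log-concave and $a\ge0$, then $u\preceq u(\cdot-a)$.
- **(L3)** If $u\preceq v$ are probability densities, then the quantile function of $u$ is at most that of $v$.

**Proof of Theorem 4.** Let $w$ and $e^gw$ be the derivatives of $H^+$ and $H^-$. If $\int w=0$, then $H^\pm$ and $h^\pm$ are constant, and $\varphi=0$ works. Assume from now on that $\int w>0$.

We treat two choices of a function $\tilde H$, its derivative $\tilde w$, and a shift $\tilde s$ in parallel:

- **Case A:** $\tilde H=H^+$, $\tilde w=w$, and $\tilde s\ge0$ is arbitrary.
- **Case B:** $\tilde H=H^-$, $\tilde w=e^gw$, and $\tilde s=s$.

Define
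$$u_t(x)=w(x)p(t-x),\qquad\tilde u_t(x)=\tilde w(x)p(t-\tilde s-x),\qquad m(t)=\int u_t,\qquad\tilde m(t)=\int\tilde u_t.$$
Both integrals are finite because $p$ is bounded. Since $p$ is even, Fubini's theorem gives
$$h^+(t)=H^+(-\infty)+\int_{-\infty}^tm,\qquad\mathbb E\tilde H(t-\tilde s+Y)=\tilde H(-\infty)+\int_{-\infty}^t\tilde m.\tag{5}$$
The function $m$ is continuous and log-concave, so $\{m>0\}$ is an interval $(t_-,t_+)$, possibly unbounded. Thus $h^+$ is an increasing bijection from $[t_-,t_+]$ onto $[H^+(-\infty),H^+(\infty)]$. We define $\varphi(z)\in[t_-,t_+]$ by property 1.

*Step 1: a monotone coupling.* In both cases,
$$\tilde u_t\preceq u_t\preceq\tilde u_t(\cdot-\tilde s).\tag{6}$$
In Case A, the first relation follows from (L2) applied to $x\mapsto p(t-\tilde s-x)$, together with (L1). In Case B,
$$\tilde u_t(x)=e^{g(x)+\ell(t-x)}u_t(x).\tag{7}$$
The exponent is non-increasing in $x$, because the slopes of $g$ are at most $\underline\kappa$ and those of $\ell$ are at least $\underline\kappa$. So (L1) gives the first relation here too.

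For the second relation, note that $\tilde u_t(x-\tilde s)=\tilde w(x-\tilde s)p(t-x)$. It follows from (L2) applied to $w$, the monotonicity of $g$, and (L1).

Suppose that $m(t)$ and $\tilde m(t)$ are positive. Let $U_t$ and $\tilde U_t$ have densities proportional to $u_t$ and $\tilde u_t$. By (6) and (L3), their quantile coupling satisfies
$$U_t-\tilde s\le\tilde U_t\le U_t.\tag{8}$$

*Step 2: regularity.* Let $t_-<t<t'<t_+$. Apply (8) in Case A at the point $t'$, with $\tilde s=t'-t$. This couples $U_t$ and $U_{t'}$ so that $U_t\le U_{t'}$ and $t-U_t\le t'-U_{t'}$. The two increments sum to $t'-t$. Hence
$$0\le\big[g(U_{t'})+\ell(t'-U_{t'})\big]-\big[g(U_t)+\ell(t-U_t)\big]\le\overline\kappa\,(t'-t).$$
In Case B, (7) gives $\tilde m(t)/m(t)=\mathbb Ee^{g(U_t)+\ell(t-U_t)}$. It follows that $\log(\tilde m/m)$ has slopes in $[0,\overline\kappa]$ on $(t_-,t_+)$. Extend it to $\mathbb R$ continuously, by constants outside this interval. There both $m$ and $\tilde m$ vanish, by (7).

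In view of (5), the pair $(h^+,h^-)$ is therefore $\overline\kappa$-regular. We also obtain $m\preceq\tilde m$ in Case B. The same relation holds in Case A by (L2).

*Step 3: reduction to one variable.* Let $\|z-z'\|\le\tilde s$, and let $q_z$ be as in Lemma 2. Define
$$\chi(t)=P\big(t-U_t<q_z(U_t)\big),\qquad\tilde\chi(t)=P\big(t-\tilde s-\tilde U_t<q_{z'}(\tilde U_t)\big),$$
with $\chi=0$ where $m=0$ and $\tilde\chi=0$ where $\tilde m=0$. Since $P(\theta(z+N)>x)=P(Y<q_z(x))$, the substitution $t=x+y$ gives
$$\mathbb EH^+(\theta(z+N))-H^+(-\infty)=\iint w(x)p(y)1\{y<q_z(x)\}\,dy\,dx=\int m\chi.\tag{9}$$
In the same way, the substitution $t=x+y+\tilde s$ gives
$$\mathbb E\tilde H(\theta(z'+N))-\tilde H(-\infty)=\int\tilde m\tilde\chi.\tag{10}$$

Suppose that $m(t),\tilde m(t)>0$. Use the coupling (8), and set $a=U_t-\tilde U_t\in[0,\tilde s]$. On the event $t-U_t<q_z(U_t)$, Lemma 2 yields
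$$q_{z'}(\tilde U_t)\ge q_z(U_t)-(\tilde s-a)>t-U_t-\tilde s+a=t-\tilde s-\tilde U_t.$$
So $\tilde\chi(t)\ge\chi(t)$. At all other $t$ we have $\tilde m\chi=0$. Therefore $\tilde m\tilde\chi\ge\tilde m\chi$ everywhere.

*Step 4: half-lines are optimal.* Write $t_0=\varphi(z)$. By (5), (9) and the definition of $\varphi$,
$$A:=\int_{-\infty}^{t_0}m(1-\chi)=\int_{t_0}^\infty m\chi.$$
Let $A_-=\int_{-\infty}^{t_0}\tilde m(1-\chi)$ and $A_+=\int_{t_0}^\infty\tilde m\chi$. Multiply the inequality $m(t')\tilde m(t)\le m(t)\tilde m(t')$ by $(1-\chi(t))\chi(t')$, and integrate over $t<t_0<t'$. This gives $AA_-\le AA_+$, so $A_-\le A_+$ if $A>0$.

If $A=0$, then $\chi=1$ almost everywhere on $(t_-,t_0)$, because $t_0\le t_+$. Also, $m\preceq\tilde m$ forces $\tilde m=0$ to the left of $t_-$. So $A_-=0\le A_+$ in this case as well.

Thus $\int\tilde m\chi\ge\int_{-\infty}^{t_0}\tilde m$. Together with (10) and Step 3, this shows that
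$$\mathbb E\tilde H(\theta(z'+N))\ge\tilde H(-\infty)+\int_{-\infty}^{\varphi(z)}\tilde m.\tag{11}$$

In Case B, (11) is property 3, by (5). In Case A with $\tilde s=\|z-z'\|$, it reads $h^+(\varphi(z'))\ge h^+(\varphi(z)-\tilde s)$. If $\varphi(z)-\tilde s\le t_-$, then property 2 holds because $\varphi(z')\ge t_-$. Otherwise it holds because $h^+$ is strictly increasing on $[t_-,t_+]$. ∎

**Proof of Theorem 8.** *Rescaling.* Let $\gamma_k=c_{k+1}\cdots c_n$, with $\gamma_n=1$, and multiply the state at time $k$ by $\gamma_k$. The updates become 1-Lipschitz. The quantities $N_k,Y_k,s_k,D_k,b_k$ are multiplied by $\gamma_k$, the distance $r$ is multiplied by $\gamma_0$, and the slopes of $\ell_k$ are divided by $\gamma_k$. The final states do not change. We may therefore assume that all $c_k=1$ and that $\overline\kappa_{k+1}\le\underline\kappa_k$.

*Backward induction.* Put $v_n(z)=v_n'(z)=P(\Pi_n(z+N_n)\in E)$. For $k<n$, put
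$$v_k(z)=\mathbb E\,v_{k+1}\big(\psi_{k+1}(\Pi_k(z+N_k))\big),\qquad v'_k(z)=\mathbb E\,v'_{k+1}\big(\psi'_{k+1}(\Pi_k(z+N_k))\big).$$
By independence, $P(X_n\in E)=v_1(\psi_1(x_0))$ and $P(X'_n\in E)=v'_1(\psi'_1(x'_0))$.

Let $\zeta_k=(n-k+1)\zeta/n$. For $k=n,\dots,1$, we construct a $\overline\kappa_k$-regular pair $(h_k^+,h_k^-)$ and a 1-Lipschitz function $\varphi_k:\mathbb R^d\to\mathbb R$ such that
$$v_k(z)\le h_k^+(\varphi_k(z))+\zeta_k,\qquad v_k'(z')\ge h_k^-(\varphi_k(z))-\zeta_k\quad\text{whenever }\|z-z'\|\le s_k.\tag{12}$$

It suffices to find a function $\varphi$ with values in $[-\infty,\infty]$ that has property 2 of Theorem 4 and satisfies (12) with the smaller error $\zeta_{k+1}$. Indeed, $\mathrm{clip}_{[-M,M]}\circ\varphi$ is then real-valued and 1-Lipschitz. For large $M$, this truncation changes $h_k^\pm\circ\varphi$ by at most $\zeta/n$ uniformly, since $h_k^\pm$ are bounded and monotone.

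For $k=n$, take $h_n^+=F_n$, $h_n^-=F_n(\cdot-s_n)$ and $\varphi=F_n^{-1}\circ v_n$. The pair is $\overline\kappa_n$-regular with $w=p_n$ and $g=\ell_n$. Part 1 of Lemma 2 gives property 2, and it gives (12) with no error.

Now let $k<n$. The function $\theta=\varphi_{k+1}\circ\psi_{k+1}\circ\Pi_k$ is 1-Lipschitz, and any two of its values differ by at most $D_k$. Choose a closed interval $I_k$ of length $D_k$ that contains its range, with $I_k=\mathbb R$ if $D_k=\infty$. The pair $H^\pm=h_{k+1}^\pm\circ\mathrm{clip}_{I_k}$ is $\overline\kappa_{k+1}$-regular, and hence $\underline\kappa_k$-regular.

Apply (12) at time $k+1$ to the points $\psi_{k+1}(x)$ and $\psi'_{k+1}(x)$ for $x\in C_k$, and take expectations. For all $z,z'$, this gives
$$v_k(z)\le\mathbb EH^+(\theta(z+N_k))+\zeta_{k+1},\qquad v_k'(z')\ge\mathbb EH^-(\theta(z'+N_k))-\zeta_{k+1}.$$
Theorem 4 now supplies the required $\varphi$, together with the $\overline\kappa_k$-regular pair
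$$h_k^+(t)=\mathbb E\,h_{k+1}^+\big(\mathrm{clip}_{I_k}(t+Y_k)\big),\qquad h_k^-(t)=\mathbb E\,h_{k+1}^-\big(\mathrm{clip}_{I_k}(t-s_k+Y_k)\big).\tag{13}$$
This completes the induction.

*Identifying the offsets.* Let $t=\varphi_1(\psi_1(x_0))$. Then $\varphi_1(\psi_1(x_0'))\ge t-r$, so (12) yields
$$P(X_n\in E)\le h_1^+(t)+\zeta,\qquad P(X_n'\in E)\ge h_1^-(t-r)-\zeta.$$
Set $I_n=\mathbb R$, $V_0^+=t$ and $V_0^-=t-r$, and define
$$V_k^+=\mathrm{clip}_{I_k}(V_{k-1}^++Y_k),\qquad V_k^-=\mathrm{clip}_{I_k}(V^-_{k-1}-s_k+Y_k).$$
By (13) and the symmetry of $Y_n$, we have $h_1^+(t)=P(V_n^+>0)$ and $h_1^-(t-r)=P(V_n^->0)$.

Let $o_0=t-r/2$. For $k\geq1$, let $o_k$ be the midpoint of $I_k$, or $0$ if $I_k=\mathbb R$. Choose $b_k=o_{k-1}-o_k-s_k/2$. Then $W_k^\pm=V_k^\pm-o_k$ for $k<n$, and $W_n^\pm$ has the same sign as $V_n^\pm$. This proves (3).

*Consequences.* Suppose that $\beta(b)\ge f(\alpha(b))$ for all $b$. Since $f$ is non-decreasing and continuous, letting $\zeta\downarrow0$ in (3) gives $P(X_n'\in E)\ge f(P(X_n\in E))$. By (1), $T(X_n,X_n')\ge f$. Similarly, (3) gives $\delta_{X_n,X_n'}\le\delta^*$. The converse statements hold because every canonical pair is admissible, and $\alpha(b),\beta(b)$ are its probabilities for $E=(0,\infty)$. ∎

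**Proof of Lemma 9.** We omit the superscripts. Clipping preserves signs, so $W_n>0$ if and only if $W_{n-1}+R_1>0$.

For $1\le j<n$, consider the statement $W_{n-j}+R_j>0$. Since $|W_{n-j}|\le D/2$, it is true if $R_j>D/2$ and false if $R_j\le-D/2$. Otherwise $-R_j\in[-D/2,D/2)$, and a number exceeds $-R_j$ exactly when its clipped value does. The statement is then equivalent to $W_{n-j-1}+R_{j+1}>0$. Continue until time $\tau$, and recall that $W_0=\pm r/2$. ∎

**Proof of Corollary 10.** Euclidean projection onto $C$ is 1-Lipschitz. A gradient step is Lipschitz with constant $\max\{|1-\eta\lambda|,|1-\eta\Lambda|\}$ (see Bok et al., 2024, Section 2.2), and here this equals $c\in(0,1]$. So every instance is admissible, and the parameters are front-loaded by Example 1. Theorem 8 gives the upper bound.

Conversely, the canonical iteration with offsets $b$ is an instance of (4). Take $C=[-D/2,D/2]$, start at zero, and use the losses $\lambda x^2/2-(b_k\pm s/2)x/\eta$. ∎

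The next two proofs share a setup. Let $\kappa=s/\sigma^2$. Under $P_+$, $P_-$ and $P_0$, let $Z$ be a Gaussian random walk started at zero, whose increments have variance $\sigma^2$ and mean $s/2$, $-s/2$ and $0$ respectively. Up to time $j$, the density of $P_\pm$ with respect to $P_0$ is
$$G_j^\pm=\exp(\pm\kappa Z_j/2-j\omega),\qquad\omega=s^2/(8\sigma^2).$$
Fix $b$. By Lemma 9 with $r=0$, there are a stopping time $\tau_b\le n$ and an event $B$, determined by time $\tau_b$, such that $\alpha(b)=P_+(B)$ and $\beta(b)=P_-(B)$. For $1\le j<n$, the event $\{\tau_b>j\}$ says that $Z_1,\dots,Z_j$ lie in certain fixed intervals of length $D$. For $b=0$, we have $\tau_b=\tau$ and $B=\{Z_\tau>0\}$ almost surely.

**Proof of Theorem 11.** Let $M_j=\frac12|G_j^+-G_j^-|=e^{-j\omega}|\sinh(\kappa Z_j/2)|$. The total variation distance between $P_+$ and $P_-$ up to time $\tau_b$ is $\mathbb E_0M_{\tau_b}$. Hence
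$$\alpha(b)-\beta(b)\le\mathbb E_0M_{\tau_b}.$$
Equality holds for $b=0$, because then $B=\{G_\tau^+>G_\tau^-\}$.

The difference $G_j^+-G_j^-$ is a $P_0$-martingale. Using this, the identity $|x|=x+2(-x)_+$, and symmetry, we get
$$\mathbb E_0[M_{j+1}-M_j\mid Z_1,\dots,Z_j]=e^{-j\omega}\Gamma(Z_j),\qquad\Gamma(z)=2e^{-\omega}\,\mathbb E\big[\sinh(\kappa(Y_1-|z|)/2)\big]_+.$$
Since $M_0=0$,
$$\mathbb E_0M_{\tau_b}=\sum_{j=0}^{n-1}e^{-j\omega}\,\mathbb E_0\big[1\{\tau_b>j\}\Gamma(Z_j)\big].$$

The function $\Gamma$ is non-negative, even, and non-increasing in $|z|$. It is therefore an integral of indicators of intervals $[-a,a]$ against a positive measure. For $j\ge1$, the event $\{\tau_b>j,\ |Z_j|\le a\}$ places $(Z_1,\dots,Z_j)$ in a box with side lengths at most $D,\dots,D,\min(D,2a)$. By Anderson's inequality, its $P_0$-probability is at most that of the centered box with these side lengths. That box is the corresponding event for $b=0$. The term $j=0$ does not depend on $b$.

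It follows that $b=0$ is optimal, and
$$\delta^*(0)=\mathbb E_0M_\tau=\mathbb E_0\left[\tfrac12(G_\tau^++G_\tau^-)\tanh(\kappa|Z_\tau|/2)\right]=\mathbb E_+\tanh(\kappa|Z_\tau|/2).$$
The last equality holds because $|Z_\tau|$ has the same law under $P_+$ and $P_-$. Finally, $b=0$ corresponds to the stated fixed losses. ∎

**Proof of Proposition 12.** Under $P_+$, the likelihood ratio $e^{-\kappa Z_j}$ is a martingale. So $M_j=(1-e^{\epsilon-\kappa Z_j})_+$ is a submartingale with $M_0=0$ and $\mathbb E_+M_j=\delta_j(\epsilon)$. Its conditional increment is a non-negative function $\Gamma_\epsilon(Z_j)$ of the current position. Thus
$$\alpha(b)-e^\epsilon\beta(b)\le\mathbb E_+M_{\tau_b}=\sum_{j=0}^{n-1}\mathbb E_+\big[P_+(\tau_b>j\mid Z_j)\,\Gamma_\epsilon(Z_j)\big].$$
The bridge $(Z_i-\frac ijZ_j)_{i<j}$ is a centered Gaussian vector independent of $Z_j$. Anderson's inequality gives $P_+(\tau_b>j\mid Z_j)\le\pi_j$. Since $\mathbb E_+\Gamma_\epsilon(Z_j)=\delta_{j+1}(\epsilon)-\delta_j(\epsilon)$, the first claim follows.

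For the second claim, observe the bridge at the times $iJ$ with $1\le i\le\lfloor j/J\rfloor-1$. Given the earlier observations, its value at time $iJ$ is Gaussian with variance
$$\sigma^2J\,\frac{j-iJ}{j-(i-1)J}\ge\frac{\sigma^2J}{2}\ge D^2.$$
It therefore lies in $[-D/2,D/2]$ with conditional probability at most $1/\sqrt{2\pi}<1/2$. Multiplying these bounds finishes the proof. ∎

**Proof of Theorem 13.** The parameters are front-loaded, so Theorem 8 applies. Since all $s_k=0$, the walks $R^+$ and $R^-$ of Lemma 9 coincide. Calling this walk $R$, we get
$$\alpha(b)-\beta(b)=P\big(|R_j|\le D/2\text{ for all }j<n,\ |R_n|\le r/2\big).$$
The vector $(R_j)_j$ is a translate of $(S_j)_j$, which has an even log-concave density. By Anderson's inequality, the probability is largest at $b=0$. This proves part 1 and shows that the canonical pair with $b=0$ attains it.

For part 2 we may take $D=\infty$, since this only enlarges the class of admissible pairs. Every canonical pair $(W_n^+,W_n^-)$ is then a translate of $(S_n+r,S_n)$. By symmetry, its tradeoff function is $f=T(S_n,S_n+r)$. So $\beta(b)\ge f(\alpha(b))$ for all $b$, and Theorem 8 gives the bound. The canonical pairs attain it. ∎
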